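# The Worst-Case Null Distribution of Cross-Validation, to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often can a learning algorithm obtain a good cross-validation score on randomly assigned labels? Pahikkala et al. showed that, for leave-pair-out cross-validation, this is a question about the size of light constant weight codes. They also suggested that larger hold-out sets should give more powerful tests. We determine the worst-case probability, to second order in the exponent, when $t$ data of each class are held out. Let $H$ be the large deviation exponent of a single Wilcoxon–Mann–Whitney test on $2t$ data. The worst-case probability is
$$\exp\big(-H-\sigma\sqrt{\log H}+o(\sqrt{H\log H})\big),$$
with an explicit $\sigma$, uniformly in the sample size and the class proportion. We prove the same law for the deviation of the leave-$k$-out error from the true risk, in the worst case over all algorithms and data distributions. No other scheme with hold-out size $k$ does better to this order. We also give an explicit finite-sample test, and show that the worst-case $p$-value of leave-pair-out cross-validation tends to $2(1-\mathrm{AUC})$.

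## 1 Introduction

A cross-validation score is evidence of learning only if it would be unlikely with random labels. For a fixed prediction function and the area under the ROC curve (AUC), the **Wilcoxon–Mann–Whitney (WMW) test** supplies this probability. For a learning algorithm, the null distribution depends on the algorithm and on the inputs. A test that uses only the reported score must therefore be calibrated against the worst case.

Pahikkala et al. (2021) identified this worst case for **leave-pair-out cross-validation (LPOCV)** with a coding problem. Among the labelings of length $n$ and weight $w$, those on which an algorithm makes at most $W$ errors form a **$W$-light constant weight code**. They bounded the maximal size $L(W,n,w)$ of such a code by extending the methods of Johnson (1962) and of Graham and Sloane (1980). They also expected larger hold-out sets to give stronger tests, because codes of larger distance are smaller, and left that analysis open.

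**Example 1.** A study has 100 cases and 100 controls, and reports a cross-validated AUC of $0.9$. If LPOCV was used, Proposition 3 below shows that the worst-case $p$-value lies between $0.16$ and $0.21$. If the score is instead the average over all hold-out sets of 20 cases and 20 controls, Proposition 4 shows that it is below $0.0003$.

Behind this lies an older question: how much better than a single hold-out set is cross-validation, when nothing is assumed about the algorithm? Convexity shows that its moments and Chernoff bounds are no worse (Hoeffding, 1963; Blum et al., 1999). Langford (2005) asked for tight deviation bounds. Nachum et al. (2025, 2026) studied the worst-case order of the mean squared error, and Du et al. (2026) found its sharp constant.

The closest result on tails is also due to Du et al. (2026, Theorem 4). They fix the numbers of folds and repetitions, let the fold size grow, and then let the significance level tend to zero. In that limit, they show that choosing the best of many given models makes the tail exponent of $K$-fold cross-validation equal to that of one fold. This leaves open whether averaging over splits gains more than a bounded factor in the worst-case tail.

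We determine the gain. We obtain the leading exponent for moderate and large deviations and for every hold-out fraction, and we find the next term with its exact constant. Theorem 1 does this for AUC under random labels. Theorem 7 does it for risk estimation under arbitrary distributions, at fixed error levels. Unless almost all of the data are held out, exhaustive cross-validation improves on a single hold-out by a factor $\exp(\Theta(\sqrt{H\log H}))$.

The second term resembles the dispersion terms of channel coding (Strassen, 1962; Polyanskiy et al., 2010). Our first-order bound is an entropy argument in the style of Han (1978) and of the area theorem for erasure channels (Ashikhmin et al., 2004). Our construction uses a finite version of the Poisson matching idea of Li and Anantharam (2021). The main new step is the second-order converse, Proposition 5.

Section 2 gives the definitions and states the main theorem, and Section 3 proves it. Section 4 derives critical values and treats risk estimation. Section 5 discusses what remains open.

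## 2 Preliminaries

### 2.1 Notation and Basic Definitions

Logarithms are natural. Let $S(n,w)$ be the set of binary words of length $n$ and weight $w$. For a word $y$, write $\epsilon_i=2y_i-1$. Let $1\le t\le\min(w,n-w)$. A **hold-out of order $t$** for $y$ is a set $T$ of indices containing $t$ ones and $t$ zeros of $y$. We write $T-i$ for $T\setminus\{i\}$.

The inputs are fixed. A **learning algorithm** $\mathcal A$ is any map from $(T,y_{T^c})$ to real scores for the indices in $T$. Its error on $T$ is the fraction of the $t^2$ differently labeled pairs that it orders wrongly, with ties counting one half. Let $u_{\mathcal A}(y)$ be the average error over all hold-outs of order $t$. Then $1-u_{\mathcal A}(y)$ is the cross-validated AUC, and $t=1$ gives LPOCV. Randomized algorithms are covered by conditioning on their seeds.

### 2.2 The Worst-Case $p$-Value

Under the null hypothesis, $Y$ is uniform on $S(n,w)$. Define
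$$\pi_t(u)=\max_{\mathcal A}\ \mathbb P\big(u_{\mathcal A}(Y)\le u\big).$$
This is the smallest nondecreasing function of the observed error that is a valid $p$-value for every algorithm.

Put $\psi(\lambda)=\int_0^1\log\cosh(\lambda x)\,dx$. For $0<u<1/2$, let $\lambda=\lambda(u)>0$ solve $\psi'(\lambda)=1/2-u$. Let $f(x)=1+\tanh\lambda x$, and let $\zeta$ have density $f/2$ on $[-1,1]$. Define
$$I(u)=\mathbb E\log f(\zeta)=\lambda(\tfrac12-u)-\psi(\lambda),\qquad V(u)=\operatorname{Var}\log f(\zeta).$$

The function $I$ is the Legendre transform of $\psi$ at $1/2-u$. It is the classical large deviation rate of the Wilcoxon statistic (Woodworth, 1970). Since $\psi(\lambda)\le\lambda^2/6$, we have $I(u)\ge\frac32(\frac12-u)^2$. When $u$ is bounded away from zero, $\lambda\asymp\frac12-u$ and $I\asymp V\asymp\lambda^2$.

**Theorem 1.** *Fix $u_0>0$. Consider any sequence of parameters $(n,w,t,u)$ with $u_0\le u<1/2$ and $H:=2tI(u)\to\infty$. Put*
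$$\sigma^2=t\Big(2-\frac tw-\frac t{n-w}\Big)V(u).$$
*Then*
$$-\log\pi_t(u)=H+\sigma\sqrt{\log H}+o\big(\sqrt{H\log H}\big).$$

When $n=2t$ there is only one hold-out set and $\sigma=0$. This is the setting of the WMW test. The second term therefore measures the gain from cross-validation.

### 2.3 Entropy and Sampling

We use two standard inequalities for relative entropy. For any random variable $Z$ and event $B$,
$$\mathbb E_PZ\le D(P\|Q)+\log\mathbb E_Qe^Z,\tag{1}$$
$$P(B)\log\frac1{Q(B)}\le D(P\|Q)+\log2.\tag{2}$$
Let $\Phi(x)=\min(x^2,|x|)$. It satisfies $\Phi(x+y)\le4\Phi(x)+4\Phi(y)$. Since $\Phi(x)\le e\,(x+e^{-x}-1)$, we also have
$$\mathbb E_P\,\Phi\Big(\log\frac{dP}{dQ}\Big)\le e\,D(P\|Q).\tag{3}$$

Consider one or two disjoint **strata** $B_a$ of sizes $n_a\ge t$. A **sample of order $t$** is a union $T$ of independent uniform $t$-subsets of the strata. Let $\xi_i$ be numbers with $|\xi_i|\le b$, and let $v_a$ be their variance over $B_a$. Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963). Applied to $\xi_i$ and $\xi_i^2$, it gives the following.

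**Fact 1.** *The variance of $\xi$ over a uniform $m$-subset of $B_a$ differs from $v_a$ by more than $\eta b^2$ with probability at most $4e^{-c\eta^2m}$, where $c>0$ is absolute.*

Draw the elements $i_1,i_2,\dots$ of $T$ one at a time, one stratum after the other. Let $\mathcal F_s$ record the first $s$ draws. Let $d_s$ be the Doob martingale differences of $X=\sum_{i\in T}\xi_i$. If step $s$ is the $l$th draw from $B_a$, then
$$d_s=\gamma_s(\xi_{i_s}-\mu_s),\qquad \gamma_s=\frac{n_a-t}{n_a-l}\in[0,1].\tag{4}$$
Here $\mu_s$ is the mean of $\xi$ over the part of $B_a$ not drawn before step $s$, and $\gamma_s=0$ if $n_a=t$. Put $\langle X\rangle=\sum_s\mathbb E[d_s^2\mid\mathcal F_{s-1}]$.

**Lemma 2.** *For every $\eta>0$ there are constants $c_\eta,C_\eta>0$ such that*
$$\mathbb P\Big(\Big|\langle X\rangle-\sum_at(1-t/n_a)v_a\Big|>\eta tb^2\Big)\le C_\eta e^{-c_\eta t}.$$

*Proof.* Comparison with an integral shows that the sum of $\gamma_s^2$ over stratum $a$ is within $1$ of $t(1-t/n_a)$. Fix $\eta'>0$. For $l\le(1-\eta')t$, the undrawn part of the stratum is a uniform subset of size at least $\eta't$. By Fact 1 and a union bound, all these parts have variance within $\eta'b^2$ of $v_a$, except with exponentially small probability. Each of the remaining steps, at most $\eta't+1$ per stratum, contributes between $0$ and $b^2$. Take $\eta'$ to be a small multiple of $\eta$. ∎

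## 3 Analysis of the Null Distribution

Section 3.1 treats LPOCV. Sections 3.2 and 3.3 prove the upper bound on $\pi_t(u)$ in Theorem 1, and Section 3.4 gives the matching construction.

### 3.1 Light Codes and the Johnson Graph

Two words are adjacent in the Johnson graph $J(n,w)$ when their Hamming distance is two. Its degree is $d=w(n-w)$. An algorithm without ties corresponds to an orientation of this graph, in which outdegrees count LPOCV errors (Pahikkala et al., 2021). The number $L(W,n,w)$ is the largest possible number of vertices of outdegree at most $W$.

**Proposition 3.** *Let $w\le n/2$, and let $W$ be an integer with $1\le W\le d/2$. Then*
$$\max\Big\{\frac{\lfloor2W/w\rfloor+1}{n},\ \frac{2W}d\big(1-2W^{-1/3}\big)\Big\}\le\frac{L(W,n,w)}{\binom nw}\le\frac{2W+w}{d+w}.$$
*The upper bound also holds for algorithms with ties.*

*Proof.* Let $C$ be the set of words with at most $W$ errors, and let $\beta$ be its density. Each edge inside $C$ contributes a total of one error to its two ends, so $C$ spans at most $W|C|$ edges. For a word $x$ of weight $w-1$, let $a_x$ count the members of $C$ above it. These numbers have sum $w|C|$ and mean $\beta(n-w+1)$. By convexity,
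$$2W|C|\ge\sum_xa_x(a_x-1)\ge w|C|\big(\beta(n-w+1)-1\big).$$
This is the upper bound.

A set that induces maximum degree at most $2W$ is $W$-light. To see this, take a balanced orientation inside the set, and direct all edges from its complement into it.

For the first lower bound, partition $S(n,w)$ according to $\sum_i iy_i\bmod n$, as Graham and Sloane did. A word has no neighbor in its own class and at most $w$ neighbors in each other class. Take the $\lfloor2W/w\rfloor+1$ largest classes.

For the second, select each word independently with probability $(1-W^{-1/3})2W/d$. Delete the words with more than $2W$ selected neighbors. By Chebyshev's inequality, a selected word is deleted with probability at most $W^{-1/3}/2$. ∎

The two sides always differ by a factor of at most four, and their ratio tends to one when $W/w\to\infty$. In particular, $\pi_1(u)\to2u$ as $n\to\infty$, for every fixed $0<u<1/2$. A similar factor of two occurs for the jackknife+ (Barber et al., 2021).

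### 3.2 An Entropy Bound for Larger Hold-Out Sets

Fix an algorithm and $0<u<1/2$. Suppose that $C=\{y:u_{\mathcal A}(y)\le u\}$ has density $e^{-\Gamma}>0$ in $S(n,w)$. In Sections 3.2 and 3.3, **$Y$ is uniform on $C$**.

Given $Y$, let $T$ be a uniform hold-out of order $s\le t$, and let $i$ be uniform in $T$. For a set $U$ of indices, let $N(U)$ count the words of $C$ that agree with $Y$ outside $U$. Given the **view** $(T,Y_{T^c})$, the word $Y$ is uniform on $N(T)$ words. Let $m_i$ be the conditional mean of $\epsilon_i$ given the view, so that $\sum_{i\in T}m_i=0$. Define
$$\imath(T)=\log\frac{\binom{2s}s}{N(T)}\ge0,\qquad \imath(T-i)=\log\frac{\binom{2s}s}{2N(T-i)},$$
$$\ell_T(i)=\imath(T)-\imath(T-i)=\log(1+\epsilon_im_i),\qquad J_s=\mathbb E\,\ell_T(i).$$

Now let $s=t$. Random tie-breaking preserves the expected error. Hence, for each view, we can break the algorithm's ties deterministically without increasing the conditional expected error. If index $i$ then has the $j$th smallest score, put $r_i=(2j-1)/(2t)-1$. By the rank-sum formula, $\frac1{2t}\sum_{i\in T}r_i\epsilon_i$ equals $1/2$ minus the error on $T$. Thus $\mathbb E\,r_i\epsilon_i\ge1/2-u$. Finally, define
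$$g_T(i)=\log f(\epsilon_ir_i)=\lambda r_i\epsilon_i-\log\cosh\lambda r_i .$$

**Proposition 4.** *Let $c_s=2-2/(2s-1)$. For $T$ of order $t$,*
$$\Gamma\ge\log\mathbb Ee^{\imath(T)}\ge\mathbb E\,\imath(T)\ge\sum_{s=1}^tc_sJ_s,\tag{5}$$
$$J_1\ge\dots\ge J_t\ge\mathbb E\,g_T(i)\ge I(u).\tag{6}$$
*Consequently, for all $n,w,t$,*
$$\pi_t(u)\le\exp\big(-(2t-2-\log2t)\,I(u)\big).\tag{7}$$
*For $t\ge2$ and $x>0$, we also have $\pi_t(1/2-x)\le e^{-tx^2}$.*

*Proof.* Under the null hypothesis, the conditional probability of $C$ given the view is $e^{-\imath(T)}$. Conditioning on $C$ therefore multiplies the probability of each view compatible with $C$ by $e^{\Gamma-\imath(T)}$. This gives $\mathbb Ee^{\imath(T)}\le e^\Gamma$. The second inequality in (5) is Jensen's.

For the third, let $T$ have order $s$, and choose $i,j\in T$ uniformly with $Y_i=1$ and $Y_j=0$. Then $T-i-j$ is a uniform hold-out of order $s-1$. Given the view, the chosen pair has probability $P(i,j)=N(T-i-j)/(s^2N(T))$. Hence
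$$\imath(T)-\imath(T-i-j)=\log\big(2s(2s-1)P(i,j)\big).$$
Compare $P$ with the law on ordered pairs of distinct indices that is proportional to $(1+m_i)(1-m_j)$. Its normalizing constant is $2s(2s-1)+\sum_{l\in T}m_l^2$. Nonnegativity of relative entropy gives
$$\mathbb E[\imath(T)-\imath(T-i-j)]\ge2J_s-\frac{\mathbb E\sum_{l\in T}m_l^2}{2s(2s-1)}\ge c_sJ_s.$$
The last step uses Pinsker's inequality, which gives $\mathbb E\sum_lm_l^2\le4sJ_s$. Sum over $s$, using $\imath(\emptyset)=0$.

For (6), take uniform nested hold-outs $A\subset T$ of orders $s<s'$, with $i$ uniform in $A$. Given $(A,T,i,Y_{A^c})$, the word $Y$ is uniform on $N(A)$ words. So $\ell_A(i)-\ell_T(i)$ is the log likelihood ratio of the conditional law of $\epsilon_i$ against another law. Its mean $J_s-J_{s'}$ is an average of relative entropies, and is nonnegative.

At order $t$ the same holds for $\ell_T(i)-g_T(i)$, because $f(r)/2+f(-r)/2=1$. The midpoint rule underestimates the integral of a convex function, so $\mathbb E\log\cosh\lambda r_i\le\psi(\lambda)$. This gives $\mathbb E\,g_T(i)\ge I(u)$.

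The two tail bounds follow from $\sum_sc_s\ge2t-2-\log2t$ and, for $t\geq2$, from $\sum_sc_s\ge2t/3$. ∎

### 3.3 The Second-Order Bound

Suppose that (7) is nearly tight. Then (5) and (6) force the increment $\ell_T(i)$ to depend very little on the rest of $T$. So $\imath(T)$ behaves locally like a sum over a random sample, and it must fluctuate. But $\imath(T)$ can hardly exceed $\Gamma$, and so its mean must lie well below $\Gamma$.

The approximation by a sum fails with probability about $H^{-1/2}$. This lets us follow the fluctuation for $\sqrt{\log H}$ standard deviations. We state the argument abstractly, because it is used again in Section 4.2.

Consider a sequence of experiments with parameters
$$H\to\infty,\qquad b=O(1),\qquad tb^2\asymp H,\qquad 0\le V=O(b^2).$$
In particular, $H=O(t)$. Call an event **rare** if its probability is at most $H^{-1/2+o(1)}$.

A random element $\omega$ determines one or two strata $B_a$, whose sizes $n_a$ are not random. Given $\omega$, let $T$ be a sample of order $t$. Let $A\subset T$ be a uniform subsample of order $\lfloor t/2\rfloor$, and let $i$ be uniform in $A$.

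Let $\imath(T)$, $\imath(T-i)$, $\ell_A(i)$ and $g_T(i)$ be real functions of $\omega$ and of their displayed arguments. In particular, $\imath(T-i)$ depends only on $\omega$ and the set $T-i$. Assume that $\imath(T)$ is integrable and that $|g_T(i)|\le b$. Put $\ell_T(i)=\imath(T)-\imath(T-i)$.

**Proposition 5.** *Assume the following.*

1. *$\mathbb E\,\Phi(\ell_T(i)-g_T(i))+\mathbb E\,\Phi(\ell_T(i)-\ell_A(i))\le b^2H^{-1/2+o(1)}$.*
2. *For each fixed $\eta>0$ and each stratum, it is rare that the variance of $g_T$ over $T\cap B_a$ is below $V-\eta b^2$.*
3. *For each fixed $m$, the $L^m$ norm of $b\sum_{i\in T}|\ell_T(i)|$ is $O(H)$.*

*Then, with $\sigma^2=V\sum_at(1-t/n_a)$,*
$$\log\mathbb Ee^{\imath(T)}\ge\mathbb E\,\imath(T)+\sigma\sqrt{\log H}-o\big(\sqrt{H\log H}\big).$$

*Proof.* If $\sigma^2=o(H)$, Jensen's inequality suffices. By passing to subsequences, we may assume $\sigma^2\asymp H$.

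*Step 1: the increments are nearly independent of the sample.* Put $\xi_i=\mathbb E[g_T(i)\mid\omega,i]$, so that $|\xi_i|\le b$.

Given $(\omega,i)$, take independent copies $(A_1,T_1)$ and $(A_2,T_2)$ of $(A,T)$. Let $T_3$ be a uniform sample of order $t$ containing $A_1\cup A_2$. The pairs $(A_1,T_3)$ and $(A_2,T_3)$ also have the law of $(A,T)$, because their laws are invariant under the permutations of each stratum that fix $i$. Apply assumption 1 along the chain
$$g_{T_1},\ \ell_{T_1},\ \ell_{A_1},\ \ell_{T_3},\ \ell_{A_2},\ \ell_{T_2},\ g_{T_2}.$$
This gives $\mathbb E\,\Phi(g_{T_1}(i)-g_{T_2}(i))\le b^2H^{-1/2+o(1)}$. Since $g$ is bounded, it follows that
$$\mathbb E\,(g_T(i)-\xi_i)^2\le b^2H^{-1/2+o(1)}.\tag{8}$$

Write $e_T(i)=\ell_T(i)-\xi_i$, and put
$$G=b\sum_{i\in T}|e_T(i)|,\qquad G'=\sum_{i\in T}\Phi(e_T(i)).$$
By (8) and assumption 1, $\mathbb EG'\le H^{1/2+o(1)}$. By Cauchy–Schwarz, $G\le b\sqrt{2tG'}+bG'$. Markov's inequality and assumption 3 now give
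$$\{G>H/\log^2H\}\text{ is rare},\qquad \|G\|_m=O(H)\ \text{ for each fixed }m.\tag{9}$$

By (8), for each fixed $\eta$ it is rare that $\sum_{i\in T}(g_T(i)-\xi_i)^2>\eta^2tb^2$. Outside that event, the standard deviations of $g_T$ and of $\xi$ over $T\cap B_a$ differ by at most $\eta b$. Assumption 2 and Fact 1 then show that $\{v_a<V-\eta b^2\}$ is rare for each fixed $\eta$.

Use the martingale (4) for $X=\sum_{i\in T}\xi_i$, with $\omega$ included in $\mathcal F_0$. By Lemma 2,
$$\{\langle X\rangle<(1-\eta)\sigma^2\}\text{ is rare for each fixed }\eta>0.\tag{10}$$

*Step 2: a change of measure.* Fix $0<\kappa<1$ and put $\theta=\kappa\sqrt{\log H}/\sigma$. Then $\theta b\to0$. Let $\tilde d_s=d_s$ if $\sum_{l\le s}\mathbb E[d_l^2\mid\mathcal F_{l-1}]\le\sigma^2$, and let $\tilde d_s=0$ otherwise. This condition is $\mathcal F_{s-1}$-measurable, so
$$\rho_s=\prod_{l\le s}(1+\theta\tilde d_l)$$
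is a positive martingale with mean one. Let $\rho$ be its final value and $\rho^*$ its maximum.

For fixed $\beta>1$, Taylor expansion gives
$$\mathbb E[(1+\theta\tilde d_s)^\beta\mid\mathcal F_{s-1}]\le\exp\Big(\big(\tfrac{\beta(\beta-1)}2+o(1)\big)\theta^2\,\mathbb E[\tilde d_s^2\mid\mathcal F_{s-1}]\Big).$$
The conditional variances sum to at most $\sigma^2$. With Doob's maximal inequality, we obtain
$$\|\rho^*\|_\beta\le H^{(\beta-1)\kappa^2/2+o(1)}.\tag{11}$$
In particular, $\mathbb E[\rho\log^+\rho]\le\log(1+\mathbb E\rho^2)=O(\log H)$. Doob's $L\log L$ inequality then gives $\mathbb E\rho^*=O(\log H)$.

Let $B$ be a rare event, and let $Z\ge0$ have bounded moments of every order. Hölder's inequality and (11), with $\beta=1/\kappa$, give
$$\mathbb E[\rho^*Z1_B]\le\|\rho^*\|_{1/\kappa}\,\|Z\|_m\,\mathbb P(B)^{1-\kappa-1/m}\le H^{-(1-\kappa)^2/2+1/(2m)+o(1)}=o(1),\tag{12}$$
where $m$ is a sufficiently large constant. Taking $Z=G/H$ and using (9), we obtain
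$$\mathbb E[\rho^*G]\le\frac{H}{\log^2H}\,\mathbb E\rho^*+o(H)=o(H).\tag{13}$$

*Step 3: the change of measure raises $X$.* Since $\rho-1=\theta\sum_s\rho_{s-1}\tilde d_s$,
$$\mathbb E[(\rho-1)X]=\theta\sum_s\mathbb E[\rho_{s-1}\tilde d_s^2]=\theta\,\mathbb E\Big[\rho\sum_s\mathbb E[\tilde d_s^2\mid\mathcal F_{s-1}]\Big].$$
The inner sum is at least $\min(\langle X\rangle,\sigma^2-b^2)$. By (10) and (12),
$$\mathbb E[(\rho-1)X]\ge(1-o(1))\,\theta\sigma^2.\tag{14}$$

*Step 4: it hardly changes the remainder.* Let $R(T)=\imath(T)-\sum_{i\in T}\xi_i$. Condition on $\mathcal F_{s-1}$. Let $j$ be an independent uniform element of the undrawn part of the current stratum. Apply the transposition of $i_s$ and $j$ to all remaining draws, and call the resulting sample $T'$. This operation preserves the joint law and exchanges the roles of $i_s$ and $j$. By (4),
$$\mathbb E[d_sR(T)\mid\mathcal F_{s-1}]=\frac{\gamma_s}2\,\mathbb E\big[(\xi_{i_s}-\xi_j)(R(T)-R(T'))\mid\mathcal F_{s-1}\big].$$
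If $j\in T$, then $T'=T$. Otherwise $T-i_s=T'-j$, and so $R(T)-R(T')=e_T(i_s)-e_{T'}(j)$. The last display is therefore at most $2b\,\mathbb E[\,|e_T(i_s)|\mid\mathcal F_{s-1}]$ in absolute value. Summing over $s$ and using (13),
$$|\mathbb E[(\rho-1)R(T)]|\le2\theta\,\mathbb E[\rho^*G]=o\big(\sqrt{H\log H}\big).\tag{15}$$

Finally, (1), (14) and (15) give
$$\log\mathbb Ee^{\imath(T)}\ge\mathbb E[\rho\,\imath(T)]-\mathbb E[\rho\log\rho]\ge\mathbb E\,\imath(T)+\kappa\sigma\sqrt{\log H}-o\big(\sqrt{H\log H}\big).$$
Let $\kappa$ tend to one. ∎

*Proof of the upper bound on $\pi_t(u)$ in Theorem 1.* Use the notation of Section 3.2. Take $\omega=Y$, the two classes as strata, and $b=2\lambda$. We may assume $\Gamma\le H+\sigma\sqrt{\log H}$, since otherwise there is nothing to prove.

As $H=O(t)$, we have $(2+\log2t)I(u)=O(\log H)$. So (5) and (6) give
$$\mathbb E\,\imath(T)\ge H-O(\log H),\qquad\sum_sc_s\big(J_s-I(u)\big)=O\big(\sqrt{H\log H}\big).\tag{16}$$
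We now check the three assumptions of Proposition 5.

*Assumption 1.* By (16) and monotonicity, $J_{\lfloor t/2\rfloor}-I(u)=O(\sqrt{H\log H}/t)$. This bounds both $J_{\lfloor t/2\rfloor}-J_t$ and $J_t-\mathbb E\,g_T(i)$. These are the averages of relative entropies identified in the proof of (6). Apply (3).

*Assumption 2.* Given the view, let $Q$ make the signs $\epsilon_i$, $i\in T$, independent with probabilities $f(\epsilon_ir_i)/2$. The relative entropy of their true conditional law with respect to $Q$ has mean
$$\mathbb E\,\imath(T)+\log\frac{4^t}{\binom{2t}t}-2t\,\mathbb E\,g_T(i)\le\Gamma-H+O(\log t)=O\big(\sqrt{t\log t}\big).$$
For either sign and for $j=1,2$, consider
$$\frac1t\sum_{i\in T:\ \epsilon_i=\pm1}g_T(i)^j.$$
Its mean under $Q$ is a Riemann sum, equal to $\mathbb E[(\log f(\zeta))^j]+O(b^j/t)$. By Hoeffding's inequality, it deviates from this mean by $\eta b^j$ with $Q$-probability exponentially small in $t$. By (2), such a deviation has true probability $O(\sqrt{\log t/t})$, so it is rare. Under the true law, each sign occurs exactly $t$ times. These quantities are then the first two moments of $g_T$ over the two parts of $T$, and assumption 2 follows.

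*Assumption 3.* A uniform balanced sign vector can be generated by choosing a random perfect matching and giving each pair opposite random signs. For that vector,
$$\mathbb E\exp\Big(\sum_i a_i\epsilon_i\Big)=\mathbb E\prod_{\text{pairs }\{i,j\}}\cosh(a_i-a_j)\le\exp\Big(\sum_i a_i^2\Big).$$
The relative entropy of the true conditional law with respect to this uniform law is $\imath(T)$. So (1), with $a_i=m_i/2$, gives $\sum_im_i^2\le4\imath(T)$.

Given the view, every fixed moment norm of $\log(1+\epsilon_im_i)$ is $O(|m_i|)$. For $|m_i|\le1/2$ this holds pointwise. For $|m_i|>1/2$ it holds because $x|\log2x|^j$ is bounded on $(0,1]$ for each $j$. By the inequalities of Minkowski and Cauchy–Schwarz, the conditional norms of $b\sum_i|\ell_T(i)|$ are $O(b\sqrt{t\,\imath(T)})$. Since $\imath(T)\ge0$ and $\mathbb Ee^{\imath(T)}\le e^\Gamma$, every fixed norm of $\imath(T)$ is $O(H)$. Assumption 3 follows.

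Proposition 5, together with (5) and (16), now gives $\Gamma\ge H+\sigma\sqrt{\log H}-o(\sqrt{H\log H})$. ∎

### 3.4 A Random Catalog Construction

The extremal algorithm chooses from a fixed catalog of prediction functions by penalized likelihood on the training set. Occasionally one entry fits the whole sample by chance, and it is then chosen in nearly every split. This mechanism also underlies the first-order result of Du et al. (2026).

*Proof of the lower bound on $\pi_t(u)$ in Theorem 1.* Put $u'=u-12/\sqrt t$, $\lambda'=\lambda(u')$ and $b=2\lambda'$. Since $1/\sqrt t=o(\lambda)$, we have
$$\lambda'\sim\lambda,\qquad V(u')\sim V(u),\qquad 2tI(u')=H+O(\sqrt H).$$
For a labeling $y$, a vector $h\in[-1,1]^n$ and a set $U$ of indices, put
$$F_U(h)=\prod_{i\in U}(1+\epsilon_i\tanh\lambda'h_i).$$

*The algorithm.* Draw $M=2^n$ independent entries $(h^j,\tau_j)$, each uniform on $[-1,1]^n\times[0,M]$. On the hold-out $T$, the algorithm selects the entry that minimizes $\tau_j/F_{T^c}(h^j)$, and uses $h^j$ as its scores. This rule uses only the training labels.

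*Lucky entries.* Fix $\eta>0$, and put
$$x=\sqrt{(\sigma^2+2\eta H)\log H},\qquad\alpha=\exp\big(-H-x-\sqrt H(\log H)^{1/4}\big).$$
Fix $y$. The event $\tau_j\le\alpha F_{[n]}(h^j)$ has probability $\alpha/M$. Given this event, the coordinates of $h=h^j$ are independent, with densities $(1+\epsilon_i\tanh\lambda'h_i)/2$.

The two class densities average to the uniform density. Hence a differently labeled pair is ordered wrongly with probability $1/2-\psi'(\lambda')=u'$. Also, $\xi_i=\log(1+\epsilon_i\tanh\lambda'h_i)$ has mean $I(u')$ and variance $V(u')$. By Chebyshev's inequality, the following statements hold together with conditional probability at least $1/2$:

- The pairwise error of $h$ on the whole sample is at most $u'':=u'+10/\sqrt t$.
- Over each class, $\xi$ has mean at most $I(u')+10b/\sqrt t$.
- Over each class, $\xi$ has variance at most $V(u')+10b^2/\sqrt t$.

Call entry $j$ **lucky** if $\tau_j\le\alpha F_{[n]}(h^j)$ and these three statements hold. The number $\mathcal N$ of lucky entries satisfies
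$$\alpha/2\le\mathbb E\mathcal N\le\alpha,\qquad\mathbb E\,\mathcal N(\mathcal N-1)\le\alpha^2.\tag{17}$$

*A lucky entry is nearly always selected.* Condition on the value $(h,\tau_j)$ of a lucky entry. Its ratio on the hold-out $T$ is at most $\alpha e^X$, where $X=\sum_{i\in T}\xi_i$. Any other entry has ratio at most $z$ with probability at most $z/M$, because $F_{T^c}$ has mean one. So the probability $\phi_T$ that another entry is selected is at most $\min(1,\alpha e^X)$.

Now let $T$ be a uniform hold-out. Then $\mathbb E_TX\le H+O(\sqrt H)$. By Lemma 2, $\langle X\rangle\le v:=\sigma^2+\eta H$, except with probability exponentially small in $t$. Freedman's inequality (1975), for martingale differences bounded by $2b$, states that
$$\mathbb P_T\big(X-\mathbb E_TX\ge x,\ \langle X\rangle\le v\big)\le\exp\Big(-\frac{x^2}{2v+4bx/3}\Big).$$
The right side is $o(H^{-1/2})$. When $X\le\mathbb E_TX+x$, we have $\alpha e^X\le1/H$ for large $H$. Therefore $\bar\phi:=\mathbb E_T\phi_T=o(H^{-1/2})$.

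*The resulting error.* Let $u_h(T)$ be the error of $h$ on $T$. Its average over $T$ is at most $u''$. One swap within a class changes it by at most $1/t$, so its Doob martingale shows that its variance is at most $2/t$.

If another entry is selected, that entry's scores on $T$ are still independent and uniform. Its expected error is thus $1/2$. The conditional expectation of $u_{\mathcal A}(y)$ is therefore
$$\mathbb E_T\big[(1-\phi_T)u_h(T)+\phi_T/2\big]\le u''+\bar\phi\,(\tfrac12-u'')+\sqrt{2\bar\phi/t}\le u-\frac1{\sqrt t}$$
for large $H$, since $\frac12-u''=O(\sqrt{H/t})$. Sum over the entries and average over uniform $Y\in S(n,w)$. This gives
$$\mathbb E\big[\mathcal N\,(u-u_{\mathcal A}(Y))\big]\ge\frac{\alpha}{2\sqrt t}.\tag{18}$$

*From the mean to the tail.* Let $\Delta=1/2-u_{\mathcal A}(Y)$ and $x_0=2\sqrt{H/t}$. Then
$$u-u_{\mathcal A}(Y)\le x_0\,1\{u_{\mathcal A}(Y)\le u\}+\Delta\,1\{\Delta>x_0\}.$$
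The last bound of Proposition 4 holds for every catalog. It gives $\mathbb E[\Delta^2;\Delta>x_0]\le(x_0^2+1/t)e^{-4H}$. By (17), (18) and Cauchy–Schwarz,
$$\frac\alpha{2\sqrt t}\le x_0\big(\pi_t(u)+\alpha^2\big)+O(x_0e^{-2H}).$$
Since $\alpha=e^{-(1+o(1))H}$, we conclude that $\pi_t(u)\ge(1-o(1))\,\alpha/(4\sqrt H)$. Letting $\eta$ tend to zero completes the proof of Theorem 1. ∎

## 4 Applications

### 4.1 Critical Values

Bound (7) is a valid $p$-value for every algorithm and every sample size. For instance, with $t=20$, a cross-validated AUC of $0.75$ has $p$-value below $0.041$. By Proposition 3, the corresponding threshold of LPOCV at level $0.05$ tends to an AUC of $0.975$ as the sample grows.

For small levels, Theorem 1 gives the optimal critical values. Write $u=1/2-z/\sqrt{6t}$, so that $z$ is asymptotically the WMW standard score for one hold-out set. Let $\delta=\frac12\big(\frac tw+\frac t{n-w}\big)$ be the mean hold-out fraction.

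**Corollary 6.** *Suppose that $\alpha\to0$ and $\log(1/\alpha)=O(t^{2/3})$. The infimum of the values $z$ with $\pi_t(1/2-z/\sqrt{6t})\le\alpha$ is*
$$\sqrt{2\log(1/\alpha)}-\big(\sqrt{1-\delta}+o(1)\big)\sqrt{\log\log(1/\alpha)}.$$

*Proof.* Let $z\to\infty$ with $z=O(t^{1/3})$. Expansion at $\lambda=0$ gives $H=z^2/2+O(z^4/t)=z^2/2+O(z)$ and $V\sim2I$. Theorem 1 becomes
$$\sqrt{-2\log\pi_t(u)}=z+\big(\sqrt{1-\delta}+o(1)\big)\sqrt{2\log z}.$$
Invert this relation, using the monotonicity of $\pi_t$. ∎

### 4.2 Risk Estimation under Arbitrary Distributions

Let $Z_1,\dots,Z_n$ be independent labeled examples with law $\mu$. For each $k$-set $T$, a measurable algorithm produces a classifier from $(T,Z_{T^c})$. Let $\chi_T(z)\in\{0,1\}$ be its loss on $z$, and let $R_T=\int\chi_T\,d\mu$ be its true risk.

The leave-$k$-out estimate $\widehat R$ is the average of $\chi_T(Z_i)$ over all $T$ and all $i\in T$. Its target $\overline R$ is the average of $R_T$, as in Blum et al. (1999).

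**Theorem 7.** *Fix $0<q<p<1$, and put*
$$I=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad\lambda=\log\frac{p(1-q)}{q(1-p)},\qquad V=q(1-q)\lambda^2.$$
*As $k\to\infty$, uniformly in $n>k$,*
$$\sup_{\mathcal A,\mu}\mathbb P\big(\widehat R\le q,\ \overline R\ge p\big)=\exp\Big(-kI-\sqrt{Vk(1-k/n)\log k}+o\big(\sqrt{k\log k}\big)\Big).$$
*The lower bound remains true if both averages are taken over any fixed list of $k$-sets, as in repeated $K$-fold cross-validation.*

For one hold-out set, the worst case is the binomial tail $\exp(-kI-O(\log k))$. So exhaustive cross-validation gains a superpolynomial factor when $k/n$ is bounded away from one. No other list of splits gains more, to this order.

*Proof of the upper bound.* Let the event $C=\{\widehat R\le q,\overline R\ge p\}$ have probability $e^{-\Gamma}$. We may assume $\Gamma\le kI+O(\sqrt{k\log k})$. Let $\omega$ be the data conditioned on $C$. We use one stratum, with $t=k$, $H=kI$ and $b=\lambda$. For every set $U$ of indices, put
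$$\imath(U)=-\log\mathbb P(C\mid Z_{U^c}),\qquad\ell_U(i)=\imath(U)-\imath(U-i).$$
The conditional probability here refers to the original law $\mu^n$. All expectations below refer to the law conditioned on $C$.

As before, $\mathbb Ee^{\imath(T)}\le e^\Gamma$. The function $e^{\ell_U(i)}$ is the $\mu$-density of $Z_i$ given $C$ and $Z_{U^c}$. Let $J_s$ be the mean of $\ell_U(i)$ for a uniform $s$-set $U$ and uniform $i\in U$. Telescoping gives $\mathbb E\,\imath(T)=\sum_{s\le k}J_s$. For $s<s'$, the difference $J_s-J_{s'}$ is again an average of relative entropies.

Put $\varphi(x)=-\log(1-x+xe^{-\lambda})$ and $g_T(i)=\varphi(R_T)-\lambda\chi_T(Z_i)$. Then $|g_T(i)|\le\lambda$, and $e^{g_T(i)}$ is a $\mu$-density in $Z_i$. The function $\varphi$ is increasing and strongly convex on $[0,1]$, and $\varphi(p)-\lambda q=I$. Also $\mathbb ER_T\ge p$ and $\mathbb E\chi_T(Z_i)\le q$. Hence, for a constant $c>0$,
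$$J_1\ge\dots\ge J_k\ge\mathbb E\,g_T(i)\ge I+c\,\mathbb E(R_T-p)^2.$$
Since $\sum_sJ_s\le\Gamma$, both $J_{\lfloor k/2\rfloor}-I$ and $\mathbb E(R_T-p)^2$ are $O(\sqrt{\log k/k})$. By (3), assumption 1 of Proposition 5 holds. Moreover, $\{|R_T-p|>\eta\}$ is rare for each fixed $\eta>0$.

For assumption 2, compare the conditional law of $Z_T$ with the product law of density $\prod_{i\in T}e^{g_T(i)}$. The mean relative entropy is $\mathbb E\,\imath(T)-k\,\mathbb E\,g_T(i)\le\Gamma-kI$. Under the product law, the losses are independent. Their mean is a continuous function of $R_T$ that equals $q$ at $R_T=p$. By Hoeffding's inequality and (2), it is rare that the hold-out error $\hat r$ differs from $q$ by a fixed amount. The variance of $g_T$ over $T$ is $\lambda^2\hat r(1-\hat r)$, so assumption 2 holds.

For assumption 3, note that $\mathbb Ee^{-\ell_T(i)}\le1$. So the negative parts $\ell_T(i)^-$ have bounded moments of every order. The conditional density of $Z_T$ is $e^{\imath(T)}1_C$, and $\prod_ie^{\ell_T(i)}$ is also a density. Hence $\mathbb E\exp\big(\sum_i\ell_T(i)-\imath(T)\big)\le1$. Now
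$$\sum_{i\in T}|\ell_T(i)|\le\imath(T)+\Big(\sum_{i\in T}\ell_T(i)-\imath(T)\Big)^++2\sum_{i\in T}\ell_T(i)^-,$$
and every fixed norm of each term is $O(k)$.

Proposition 5 now gives the upper bound.

*Proof of the lower bound.* Let the inputs be uniform on a finite set, and let all labels be zero. Put $p'=p+1/k$ and $q'=q-12/\sqrt k$. Let $f$ now denote the density of Bernoulli$(q')$ with respect to Bernoulli$(p')$, and take $M\ge(\max f)^n$.

Draw $M$ classifiers $h^j$ with independent Bernoulli$(p')$ values, and independent marks $\tau_j$ uniform on $[0,M]$. Let $h^j_i$ be the loss of $h^j$ on $Z_i$. Select the entry that minimizes $\tau_j/\prod_{i\notin T}f(h_i^j)$. For a fixed catalog, this is a symmetric penalized empirical risk minimizer.

Let the input set grow, with $n$, $k$ and $M$ fixed. With probability tending to one, all entries have risk at least $p$ and the $n$ inputs are distinct. For distinct inputs, the losses $h_i^j$ are independent Bernoulli$(p')$ variables.

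Define $\alpha$ and lucky entries as in Section 3.4. Here there is one stratum, $H=kI$, $\sigma^2=Vk(1-k/n)$, $\xi_i=\log f(h_i)$ and $b=\max|\log f|$. Classification error replaces pairwise error. Under Bernoulli$(q')$, the variable $\xi_i$ has mean $I+O(k^{-1/2})$ and variance $V+o(1)$. The proofs of (17) and of $\bar\phi=o(k^{-1/2})$ therefore apply unchanged.

A wrong selection adds at most one to the error on a split. So, given a lucky entry, the expectation of $\widehat R$ is at most $q'+10/\sqrt k+\bar\phi\le q-1/\sqrt k$. Consequently,
$$\mathbb E(q-\widehat R)^+\ge\mathbb E[\mathcal N(q-\widehat R)]-\mathbb E\,\mathcal N(\mathcal N-1)\ge\frac\alpha{2\sqrt k}-\alpha^2.$$
For a large enough input set, there is thus a catalog with all risks at least $p$ and with $\mathbb E(q-\widehat R)^+\ge\alpha/(3\sqrt k)$. This expectation is at most $\mathbb P(\widehat R\le q)$. Letting $\eta$ tend to zero proves the lower bound.

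Finally, let $\widetilde R$ be the estimate obtained from any fixed list of $k$-sets. Permuting the data does not change its law, and its average over all permutations is $\widehat R$. By Jensen's inequality,
$$\mathbb P(\widetilde R\le q)\ge\mathbb E(q-\widetilde R)^+\ge\mathbb E(q-\widehat R)^+.$$
All risks are still at least $p$, so the same lower bound holds. ∎

## 5 Discussion and Conclusions

Larger hold-out sets do give stronger tests, as Pahikkala et al. expected. At a fixed AUC between $1/2$ and $1$, the worst-case $p$-value of LPOCV stays bounded away from zero, while $\pi_t$ decays exponentially in $t$.

The size of this improvement differs from what the zero-error codes suggest. The probability of zero error is governed by constant weight codes of distance $2t+2$, whose density tends to zero as $n$ grows. At any fixed positive error level, the leading exponent does not depend on $n$. To the order determined here, the training data contribute only the term $\sigma\sqrt{\log H}$.

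Several cases remain open. Theorem 1 assumes balanced hold-out sets and errors bounded away from zero. It does not give the exact critical value at a fixed level such as $0.05$, where we offer only the bound (7). Theorem 7 shows that no list of splits beats the exhaustive one to second order, but it does not say how many splits are needed to match it. Finally, Proposition 3 leaves a constant factor undetermined when $W=O(w)$, and we do not address the classical coding problem $W=0$.

## References

- A. Ashikhmin, G. Kramer and S. ten Brink (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory* 50.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- A. Blum, A. Kalai and J. Langford (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.
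- H. Du, Z. Liu, X. Li and B. Guo (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.
- D. A. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- R. L. Graham and N. J. A. Sloane (1980). Lower bounds for constant weight codes. *IEEE Trans. Inform. Theory* 26.
- T. S. Han (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Inform. and Control* 36.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- S. M. Johnson (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* 8.
- J. Langford (2005). The cross validation problem. *COLT*.
- C. T. Li and V. Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inform. Theory* 67.
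- I. Nachum, R. Urbanke and T. Weinberger (2025). The structure of cross-validation error: stability, covariance, and minimax limits. Preprint.
- I. Nachum, R. Urbanke and T. Weinberger (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.
- T. Pahikkala, P. Movahedi, I. Montoya Perez, H. Miikonen, S. Foldes, A. Airola and L. Major (2021). A link between coding theory and cross-validation with applications. arXiv:2103.11856.
- Y. Polyanskiy, H. V. Poor and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56.
- V. Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*.
- G. G. Woodworth (1970). Large deviations and Bahadur efficiency of linear rank statistics. *Ann. Math. Statist.* 41.
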